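\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Crystallization of alternating chains by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of B\'etermin, Kn\"upfer and Nolte that
  equal spacing is the unique ground state, at every density, of a periodic
  chain of two alternating species with interactions $\pm|x|^{-p}$. The proof
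  consists in completing one square and averaging over a period. It applies to
  all $p>0$, whereas the original argument needs $p\ge p_0\approx0.655$. The
  same square also treats non-neutral chains and gives the exact threshold for
  the ratio of the charges.
\end{abstract}

\section{Introduction}

The crystallization problem asks for which interactions the configurations of
least energy are periodic \cite{BL}. B\'etermin, Kn\"upfer and Nolte \cite{BKN}
studied it for chains in which two species alternate, with repulsion between
unlike particles and attraction between like ones. For the potentials
$\pm|x|^{-p}$ with $p\geq p_0\approx 0.655$, a range which contains the Coulomb
exponent, they proved that the equidistant chain is the only minimizer at each
density \cite[Thm.~2.4]{BKN}. On the basis of numerical experiments, they
expected this to remain true for all $p>0$.

\medskip

In this note we give a simpler proof of that theorem, valid for all $p>0$. A
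power law is a superposition of exponentials. For an exponential potential, the
interaction of a particle with everything to its right obeys a one-step
recursion. Completing a square in this recursion bounds the energy from below by
the average of a convex function of the gaps, and this is the whole argument
(Section \ref{sec-main}). It carries over to the non-neutral chains of
\cite[Cor.~2.3]{BKN}, which were treated there by a separate method.

\medskip

The proofs in \cite{BKN} belong to the convexity method of Ventevogel \cite{V}.
For the Riesz potentials, each attractive term is split into two repulsive ones
using convexity and homogeneity. The series is then resummed, and the signs of
the new coefficients are checked. The first coefficient is nonnegative only if
$\zeta(1+p)+1\le 2^{1+p}$, which is the origin of $p_0$. None of these steps is
needed for our proof of the theorem.

\medskip

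The closest precedent for our approach is the work of Giuliani, Lebowitz and
Lieb on stripes in spin chains \cite{GLL06}; see \cite{GLL09,GR} for continuum
models. We take the reduction to exponentials from there. Moreover, the first
inequality in \eqref{eq-chess} below is the analogue for point charges of their
chessboard estimate \cite[Sect.~III]{GLL06}, in which the same hyperbolic
tangent appears. They obtain it from reflection positivity \cite{FILS}, by
reflecting the configuration repeatedly. Our contribution is the identity
\eqref{eq-square}, which gives the estimate in one line and uses no reflections.

\medskip

Adding a term of zero mean to make an energy bound pointwise is the classical
idea of a null Lagrangian, or calibration. In higher dimensions it has recently
been applied to Wigner crystals \cite{MS} and to lamellar phases \cite{Cal}. No
result from any of these papers is used below.

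\section{Setting and statement of main results}

We work with the model of \cite{BKN} and keep its notation.

\begin{definition}[Configurations and energy]
  Fix $N\in2\N$ and $\rho>0$.
  \begin{enumerate}
  \item The set $\cA_N^\rho$ consists of the strictly increasing sequences
    $X=(x_n)_{n\in\Z}$ with $x_0=0$ and $x_{n+N}=x_n+N/\rho$. It contains the
    equidistant configuration $e^\rho:=(n/\rho)_{n\in\Z}$. The species of $x_n$
    is $\epsilon_n=1$ for odd $n$ and $\epsilon_n=2$ for even $n$.
  \item Given even potentials $\FF=(f_{11},f_{22},f_{12})$ on $\R\setminus\{0\}$,
    and with $f_{21}:=f_{12}$, the energy per particle is
    \[
      E_\FF(X):=\frac1N\sum_{n=1}^N\sum_{k\ne n}f_{\epsilon_n\epsilon_k}(x_k-x_n)
      =\frac2N\sum_{n=1}^N\sum_{k=1}^\infty
      f_{\epsilon_n\epsilon_{n+k}}(x_{n+k}-x_n).
    \]
  \end{enumerate}
\end{definition}

The sums to the left and to the right of $x_n$ are taken in their natural order,
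and the two expressions agree by periodicity. A statement holds \emph{at any
scale} if it holds in $\cA_N^\rho$ for every $\rho>0$ and every $N\in2\N$.

\medskip

The main result is the following. For $p\geq p_0$ it is \cite[Thm.~2.4]{BKN}.

\begin{theorem}[Riesz potentials]\label{thm-main}
  Let $p>0$ and
  \[
    f_{12}(x)=-f_{11}(x)=-f_{22}(x)=|x|^{-p}.
  \]
  Then, at any scale, $E_\FF(X)>E_\FF(e^\rho)$ for all $X\neq e^\rho$.
\end{theorem}

If the two species carry charges $1$ and $-m$ with $m\ne1$, the energy is finite
only for $p>1$. In this range the same argument locates the critical value of
$m$.

\begin{theorem}[Inverse power laws: non-neutral case]\label{thm-m}
  Let $p>1$, $m>0$, and $f_{12}(x)=m|x|^{-p}$, $f_{11}(x)=-|x|^{-p}$,
  $f_{22}(x)=-m^2|x|^{-p}$. If
  \begin{equation}\label{eq-m}
    m+\frac1m<2^{p+1}-2,
  \end{equation}
  then, at any scale, $E_\FF(X)>E_\FF(e^\rho)$ for all $X\ne e^\rho$. If the
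  opposite strict inequality holds, then for every $\rho>0$ and all large even
  $N$, $e^\rho$ is not a minimizer in $\cA_N^\rho$.
\end{theorem}

The hypothesis of \cite[Cor.~2.3]{BKN} amounts to $m+1/m<2^{p+1}/\zeta(p)$. It
implies \eqref{eq-m}, because $\zeta(p)>\sum_{j\ge0}2^{-jp}=(1-2^{-p})^{-1}$.

\begin{remark}[Scope of the method and universal optimality]
  The proof of Theorem \ref{thm-main} applies word for word to $\FF=(-f,-f,f)$
  with $f(x)=\int_{(0,\infty)}e^{-t|x|}\,d\mu(t)$, for any nonzero positive
  measure $\mu$ such that $f$ is finite away from $0$.

  In analogy with \cite{CK}, it is conjectured in \cite[Sect.~2]{BKN} that
  superpositions of Gaussians are also allowed. This fails for
  $f(x)=e^{-\pi x^2}$. Indeed, for $(y_n)\in\cA_4^1$ and $X=(y_n/\rho)$, Poisson
  summation gives
  \[
    E_\FF(X)=1-\frac{\rho}{16}\sum_{j\in\Z}e^{-\pi\rho^2j^2/16}|\sigma_j|^2,
    \qquad \sigma_j:=\sum_{n=0}^3(-1)^ne^{i\pi jy_n/2}.
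  \]
  For $y_n=n$ we have $\sigma_0=\sigma_{\pm1}=0$, while $\sigma_1\neq0$ for
  $(y_0,\dots,y_3)=(0,1,2,\frac72)$. The second chain therefore has smaller
  energy when $\rho$ is large.
\end{remark}

In \cite{BKN}, the non-neutral case is deduced from a general convexity
criterion \cite[Thm.~2.2]{BKN}. Our two theorems do not rely on it. For
completeness we include it with a brief proof, which condenses the argument of
\cite{V,BKN} and contains no new idea.

\begin{proposition}[Sufficient condition]\label{prp}
  Let $f_{\alpha\beta}(x)=\Phi^+_{\alpha\beta}(|x|)-\Phi^-_{\alpha\beta}(|x|)$,
  where the functions $\Phi_{\alpha\beta}^\pm:(0,\infty)\to\R$ are convex and
  $O(r^{-1-\eta})$ as $r\to\infty$ for some $\eta>0$. If
  \[
    F(r):=2\Phi_{12}^+(r)-\sum_{k=1}^\infty
    \Big(2\Phi_{12}^-((2k-1)r)+\Phi_{11}^-(2kr)+\Phi_{22}^-(2kr)\Big)
  \]
  is convex on $(0,\infty)$, then $e^\rho$ minimizes $E_\FF$ at any scale. If
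  $F$ is strictly convex, there is no other minimizer.
\end{proposition}

\begin{remark}[Two corrections]
  The statement in \cite{BKN} asserts uniqueness without a strictness
  assumption, which fails for the zero potentials. It also omits the factor $2$
  in front of $\Phi_{12}^-$, although the proof there produces it. The factor is
  needed once power laws are admitted. Take $\Phi_{12}^+=\frac34r^{-2}$,
  $\Phi_{12}^-=r^{-2}$ and all other functions zero. Without the factor we would
  get the convex function $(\frac32-\frac{\pi^2}8)r^{-2}$, yet $e^\rho$ is the
  strict maximizer, by Jensen's inequality.

  If the $\Phi^\pm_{\alpha\beta}$ are bounded near $0$, the factor makes no
  difference. They are nonnegative and nonincreasing, so a nonzero
  $\Phi^-_{\alpha\beta}$ would force $F(0+)=-\infty$ in either version, which is
  impossible for a convex function.
\end{remark}

\section{Proofs}

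Throughout, $X\in\cA_N^\rho$, $\ell:=1/\rho$ and $d_n:=x_{n+1}-x_n$. The mean of
an $N$-periodic sequence is written $\av{u_n}:=\frac1N\sum_{n=1}^Nu_n$. Thus
$\av{u_{n+1}}=\av{u_n}$ and $\av{d_n}=\ell$.

\subsection{Proof of Theorem \ref{thm-main}}\label{sec-main}

For $t>0$, put $a_n:=e^{-td_n}\in(0,1)$ and
\[
  S_n=S_n(t):=\sum_{k=1}^\infty(-1)^{k+1}e^{-t(x_{n+k}-x_n)},
  \qquad\text{so that}\qquad S_n=a_n(1-S_{n+1}).
\]
Substituting this recursion and completing the square in $S_{n+1}$, we find
\begin{equation}\label{eq-square}
  (1-S_n)^2-S_{n+1}^2
  =\frac{1-a_n}{1+a_n}-(1-a_n^2)\Big(S_{n+1}-\frac{a_n}{1+a_n}\Big)^2 .
\end{equation}
We drop the last term and average over $n$. The terms $S_n^2$ and $S_{n+1}^2$
cancel, and since $\tanh$ is strictly concave on $(0,\infty)$,
\begin{equation}\label{eq-chess}
  1-2\av{S_n}\ \le\ \av{\tanh\frac{td_n}2}\ \le\ \tanh\frac{t\ell}2 .
\end{equation}
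If $X=e^\rho$, then $S_{n+1}=a_n/(1+a_n)$ and both inequalities are equalities.
Otherwise the second one is strict. So for every $t>0$, $e^\rho$ is the unique
minimizer of $\av{S_n(t)}$. It is therefore the unique minimizer of
\[
  E_\FF(X)=\frac2{\Gamma(p)}\int_0^\infty\av{S_n(t)}\,t^{p-1}\,dt .
\]
This last formula is $r^{-p}=\Gamma(p)^{-1}\int_0^\infty e^{-tr}t^{p-1}dt$
applied term by term. Dominated convergence justifies it, because the partial
sums of the alternating series $S_n(t)$ lie between $0$ and $e^{-td_n}$. \qed

\subsection{Proof of Theorem \ref{thm-m}}

Let $q_n:=1$ for odd $n$ and $q_n:=-m$ for even $n$, so that
$f_{\epsilon_n\epsilon_k}(x)=-q_nq_k|x|^{-p}$. With $a_n$ as above, the sums
$R_n:=\sum_{k\ge1}q_{n+k}e^{-t(x_{n+k}-x_n)}$ satisfy $R_n=a_n(q_{n+1}+R_{n+1})$.
The general form of \eqref{eq-square} is
\[
  (c+as)^2-s^2=\frac{c^2}{1-a^2}-(1-a^2)\Big(s-\frac{ac}{1-a^2}\Big)^2 .
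\]
With $a=a_n$, $c=q_n+a_nq_{n+1}$ and $s=R_{n+1}$, it gives
\[
  (q_n+R_n)^2-R_{n+1}^2\le\frac{(q_n+a_nq_{n+1})^2}{1-a_n^2}
  =q_n^2-\frac{2ma_n-(1+m^2)a_n^2}{1-a_n^2}.
\]
Averaging and expanding the geometric series, we obtain
\[
  -2\av{q_nR_n}\ge\sum_{j=1}^\infty\av{2m\,a_n^{2j-1}-(1+m^2)\,a_n^{2j}} .
\]
We integrate against $t^{p-1}dt/\Gamma(p)$. Since $p>1$, both sides can be
integrated term by term, and
\[
  E_\FF(X)\ge\kappa\av{d_n^{-p}},\qquad
  \kappa:=\sum_{j=1}^\infty\Big(\frac{2m}{(2j-1)^p}-\frac{1+m^2}{(2j)^p}\Big)
  =\frac{m\,\zeta(p)}{2^p}\Big(2^{p+1}-2-m-\frac1m\Big).
\]
By definition, $E_\FF(e^\rho)=\kappa\ell^{-p}$. Condition \eqref{eq-m} says that
$\kappa>0$, so the first claim follows from the strict convexity of
$r\mapsto r^{-p}$.

\medskip

Now let $\kappa<0$, and let one period of $X_N\in\cA_N^\rho$ consist of $N/2$
gaps $\ell/2$ followed by $N/2$ gaps $3\ell/2$. For fixed $k$, at most $2k$ of
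the $N$ pairs $(x_n,x_{n+k})$ in a period enclose gaps of both lengths.
Moreover, the pairs at index distance $k$ contribute $O(k^{-p})$ to the energy,
uniformly in $N$. By dominated convergence and strict convexity,
\[
  \lim_{N\to\infty}E_\FF(X_N)
  =\kappa\,\frac{(\ell/2)^{-p}+(3\ell/2)^{-p}}2<\kappa\ell^{-p}=E_\FF(e^\rho),
\]
which proves the second claim. \qed

\subsection{Proof of Proposition \ref{prp}}

Write $\av{\cdot}_{\rm o}$ and $\av{\cdot}_{\rm e}$ for the means over odd and
over even $n$, and put $r_{n,k}:=x_{n+k}-x_n=\frac1k\sum_{j=0}^{k-1}kd_{n+j}$.
Then
\[
  E_\FF(X)=\sum_{k\ge1\text{ odd}}2\av{f_{12}(r_{n,k})}
  +\sum_{k\ge2\text{ even}}
  \big(\av{f_{11}(r_{n,k})}_{\rm o}+\av{f_{22}(r_{n,k})}_{\rm e}\big).
\]
Let $\av{\cdot}'$ be any one of the means in this formula. The intervals
$[x_n,x_{n+k}]$ entering it cover every gap equally often, that is,
$\langle\frac1k\sum_{j=0}^{k-1}u_{n+j}\rangle'=\av{u_n}$ for every $N$-periodic
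sequence $u$. For convex $\Phi$, Jensen's inequality therefore gives
\[
  \Phi(k\ell)\le\av{\Phi(r_{n,k})}'\le\av{\Phi(kd_n)},
\]
with equalities if $X=e^\rho$. We use the left inequality for every
$\Phi^+_{\alpha\beta}$ with $k\ge2$, and the right one for every
$\Phi^-_{\alpha\beta}$. All series converge absolutely, and summing yields
\[
  E_\FF(X)-E_\FF(e^\rho)\ge\av{F(d_n)}-F(\ell).
\]
The right side is nonnegative if $F$ is convex. It is positive if $F$ is
strictly convex and $X\neq e^\rho$. \qed

{\small
\begin{thebibliography}{10}

\bibitem{BKN} L.~B\'etermin, H.~Kn\"upfer, and F.~Nolte.
Note on crystallization for alternating particle chains.
\textit{J. Stat. Phys.}, 181:803--815, 2020. arXiv:1804.05743.

\bibitem{BL} X.~Blanc and M.~Lewin.
The crystallization conjecture: a review.
\textit{EMS Surv. Math. Sci.}, 2:255--306, 2015.

\bibitem{CK} H.~Cohn and A.~Kumar.
Universally optimal distribution of points on spheres.
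\textit{J. Amer. Math. Soc.}, 20(1):99--148, 2007.

\bibitem{FILS} J.~Fr\"ohlich, R.~Israel, E.~H. Lieb, and B.~Simon.
Phase transitions and reflection positivity. I. General theory and long range
lattice models. \textit{Comm. Math. Phys.}, 62:1--34, 1978.

\bibitem{GLL06} A.~Giuliani, J.~L. Lebowitz, and E.~H. Lieb.
Ising models with long-range antiferromagnetic and short-range ferromagnetic
interactions. \textit{Phys. Rev. B}, 74:064420, 2006. arXiv:cond-mat/0604668.

\bibitem{GLL09} A.~Giuliani, J.~L. Lebowitz, and E.~H. Lieb.
Modulated phases of a one-dimensional sharp interface model in a magnetic field.
\textit{Phys. Rev. B}, 80:134420, 2009. arXiv:0905.3758.

\bibitem{GR} M.~Goldman and E.~Runa.
On the optimality of stripes in a variational model with non-local interactions.
arXiv:1611.07228, 2016.

\bibitem{MS} C.~B. Muratov and T.~M. Simon.
Wigner crystallization in the plane.
\textit{Preprint}, arXiv:2612.00414, 2026.

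\bibitem{V} W.~J. Ventevogel.
On the configuration of a one-dimensional system of interacting particles with
minimum potential energy per particle. \textit{Physica A}, 92:343--361, 1978.

\bibitem{Cal}
A calibration approach to lamellar minimizers of the Ohta--Kawasaki and Yukawa
energies. \textit{Preprint}, arXiv:2612.39434, 2026.

\end{thebibliography}}

\end{document}
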